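# THE EXACT PARAMETER THRESHOLD OF THE RELAXED INERTIAL POPOV SUBGRADIENT EXTRAGRADIENT ALGORITHM FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the self-adaptive Popov subgradient extragradient algorithm with step size parameter $\mu$, inertial factors tending to $\vartheta\in[0,1)$ and relaxation factors tending to $\beta\in(0,1]$. The equilibrium problem is assumed solvable, with a pseudomonotone Lipschitz-type bifunction that is weakly upper semicontinuous in its first argument and convex and subdifferentiable in its second. For every pair $(\vartheta,\beta)$ we determine the threshold $\mu^*(\vartheta,\beta)$ of weak convergence. If $0<\mu<\mu^*$, the algorithm converges weakly on every such problem. If $\mu>\mu^*$, the algorithm with constant factors fails on one such problem in a separable Hilbert space. The threshold is given by an explicit convex program in three variables, and in closed form when $\beta=1$ or $\vartheta=0$. The case $\mu=\mu^*$ is not treated.

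**AMS Subject Classification:** 65K15, 47J25, 47H05, 90C33

**Key Words:** pseudomonotone equilibrium problems; Popov's method; inertia; relaxation; sharp parameter range

## 1. Introduction

The equilibrium problem [1] gives a common form to variational inequalities, convex programs, saddle point problems and Nash games. Among the explicit methods for solving it, those derived from Popov's scheme [2] are attractive because each iteration uses the bifunction at only one new first argument.

Lyashko and Semenov [3] carried Popov's scheme over to equilibrium problems. Liu and Kong [4] replaced the feasible set by a half-space in one of the two subproblems. Hieu, Quy and Vy [5] used step sizes that need no Lipschitz-type constants. Inertial versions, with sufficient conditions on their parameters, appear in [6, 7, 8].

The work closest to ours is that of Wairojjana, Rehman, Pakkaranang and Khanpanuk [7]. Their method, recalled below as Algorithm 1, has inertial factors $\vartheta_n$, relaxation factors $\beta_n$ and a parameter $\mu$ that controls the step sizes. Their Theorem 3.1 gives weak convergence if $\vartheta_n$ is nondecreasing, $\beta_n\le1$ is nonincreasing and bounded away from zero, and

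$$0\le\vartheta_n\le\vartheta<\sqrt5-2,\qquad 0<\mu<\frac{\frac12-2\vartheta-\frac12\vartheta^2}{2-\vartheta+2\vartheta^2+\vartheta^3}.\tag{1}$$

More is known for monotone $L$-Lipschitz operators, without inertia or relaxation. Popov's method then admits constant steps below $1/(2L)$, see [9]. Shehu [10] recently showed that this constant is exact for the related forward-reflected-backward method. These results do not say how step size, inertia and relaxation limit one another.

Our aim is to answer that question for Algorithm 1. We replace (1) by $\mu<\mu^*(\vartheta,\beta)$, where $\vartheta\in[0,1)$ and $\beta\in(0,1]$ are the limits of the factors, which need not be monotone. We then prove that, for the class of problems in Assumption 2.1, $\mu^*$ cannot be increased at any pair $(\vartheta,\beta)$. In particular,

$$\mu^*(\vartheta,1)=\frac{2(1-3\vartheta)^2}{5-14\vartheta+13\vartheta^2}\quad(\vartheta\le\tfrac13),\qquad \mu^*(0,\beta)=\frac{2(2-\beta)^2}{4+(2-\beta)^2}.\tag{2}$$

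The threshold is positive exactly when $\beta<2(1-\vartheta)^2/(1-\vartheta+2\vartheta^2)$. This is the condition known for the relaxed inertial proximal point method [11]. Thus every $\vartheta<1$ is admissible if $\beta$ and $\mu$ are small enough.

Several tools are borrowed. Summing quadratic inequalities in the frequency domain comes from the theory of integral quadratic constraints [12, 13]. The weights $\pi_n$ below are of the kind used by Attouch and Cabot [11]. Obtaining a worst case by duality and interpolation is the idea of performance estimation [14]. Rotating orbits serve as counterexamples in [10, 15]. The specific work here is to show that the worst case is a slow drift, in general combined with an alternating motion, and to realize it by a pseudomonotone bifunction.

Section 2 fixes the assumptions. Section 3 proves convergence below the threshold and failure above it. Section 4 treats variational inequalities, and Section 5 gives numerical values and a planar example.

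## 2. Background

Let $\mathbb K$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:\mathbb E\times\mathbb E\to\mathbb R$. The equilibrium problem is

$$\text{find }p\in\mathbb K\text{ such that }f(p,y)\ge0\text{ for all }y\in\mathbb K.\tag{EP}$$

Its solution set is $EP(f,\mathbb K)$. We write $N_C$ and $P_C$ for the normal cone of a closed convex set $C$ and the projection onto it, and $\partial_2f$ for the subdifferential in the second argument.

**Lemma 2.1.** ([16]) *Let $\phi:\mathbb E\to\mathbb R$ be convex and subdifferentiable, and let $C$ be closed and convex. A point $z\in C$ minimizes $\phi+\frac12\|w-\cdot\|^2$ over $C$ if and only if $w-z\in\partial\phi(z)+N_C(z)$. In that case $\phi(y)-\phi(z)\ge\langle w-z,y-z\rangle$ for all $y\in C$.*

**Lemma 2.2.** ([17]) *Let $C\ne\emptyset$. If $\lim\|x_n-p\|$ exists for each $p\in C$ and every weak sequential cluster point of $\{x_n\}$ lies in $C$, then $\{x_n\}$ converges weakly to a point of $C$.*

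**Assumption 2.1.** The set $EP(f,\mathbb K)$ is nonempty, and:

(a1) $f(x,x)=0$ on $\mathbb K$, and $f$ is pseudomonotone on $\mathbb K$, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$;

(a2) there are $c_1,c_2>0$ such that, for all $x,y,z\in\mathbb E$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2;$$

(a3) $\limsup f(x_n,y)\le f(x,y)$ whenever $x_n,y\in\mathbb K$ and $x_n\rightharpoonup x$;

(a4) $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb E$ for each $x\in\mathbb K$.

These are the hypotheses of [7] in the form in which they are used there. Condition (a4) is stated on $\mathbb E$ because one subproblem is posed on a half-space.

## 3. Main Results

---

**Algorithm 1** ([7])

INITIALIZATION: Choose $x_0,x_1\in\mathbb E$, $y_0\in\mathbb K$, $\lambda_1>0$, $\mu>0$, $\vartheta_n\in[0,1)$ and $\beta_n\in(0,1]$. Repeat the following for $n\ge1$.

STEP 1: Put $w_n=x_n+\vartheta_n(x_n-x_{n-1})$ and
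$$y_n=\arg\min\{\lambda_nf(y_{n-1},y)+\tfrac12\|w_n-y\|^2:y\in\mathbb K\}.$$

STEP 2: Take $\upsilon_{n-1}\in\partial_2f(y_{n-1},y_n)$ with $w_n-\lambda_n\upsilon_{n-1}-y_n\in N_{\mathbb K}(y_n)$. Put
$$E_n=\{z:\langle w_n-\lambda_n\upsilon_{n-1}-y_n,z-y_n\rangle\le0\},$$
$$z_n=\arg\min\{\lambda_nf(y_n,y)+\tfrac12\|w_n-y\|^2:y\in E_n\},\qquad x_{n+1}=(1-\beta_n)w_n+\beta_nz_n.$$

STEP 3: Put $d_n=f(y_{n-1},z_n)-f(y_{n-1},y_n)-f(y_n,z_n)$. If $d_n\le0$, put $\lambda_{n+1}=\lambda_n$. Otherwise put
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu(\|y_n-y_{n-1}\|^2+\|z_n-y_n\|^2)}{2d_n}\Big\}.$$

---

We have omitted the stopping test of [7] and the preliminary step that produces $x_1$; see Remark 3.2. Throughout,
$$\vartheta_n\to\vartheta\in[0,1),\qquad\beta_n\to\beta\in(0,1].$$

To define the threshold, put
$$b=1-\beta,\qquad a=\frac{1-\vartheta}\beta,\qquad k=\frac{1+\vartheta}{\beta+2b(1+\vartheta)},\qquad t_0=a-\frac12-\frac{\vartheta^2}{1-\vartheta}.$$
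For $\alpha,\gamma\ge0$ put
$$\tau_1=a\alpha+\gamma,\qquad\tau_2=k(\alpha+4\gamma)-\gamma,\qquad S_1=2at_0\alpha-\tau_1^2,\qquad S_2=\tau_2+\gamma-\tau_2^2.$$
Define $T\ge0$ and $\mu^*$ by
$$T^2=\max\{\zeta:\ \alpha,\gamma\ge0,\ \ 2(\alpha+\gamma)-1\le\zeta\le\min(S_1,S_2)\},\qquad \mu^*(\vartheta,\beta)=\frac{2T^2}{1+T^2}.\tag{3}$$
This is a convex program in $(\alpha,\gamma,\zeta)$. Its feasible points with $\zeta\ge0$ form a compact set containing the origin, so the maximum is attained. If $t_0\le0$, then $S_1\le0$ and $T=0$.

We shall use the notation
$$g_n=w_n-z_n,\quad h_n=w_n-y_n,\quad u_n=z_n-y_n,\quad e_n=y_n-y_{n-1},\quad\xi_n=x_{n+1}-x_n,$$
together with $b_n=1-\beta_n$ and $\rho_n=\lambda_n/\lambda_{n+1}$. The recurrences
$$w_n=x_n+\vartheta_n(x_n-x_{n-1}),\qquad x_{n+1}=b_nw_n+\beta_nz_n\tag{4}$$
give $z_n=x_{n+1}-b_ng_n$ and
$$\beta_ng_n=\vartheta_n\xi_{n-1}-\xi_n,\qquad h_n=g_n+u_n,\qquad e_n=\xi_n-b_ng_n+b_{n-1}g_{n-1}-u_n+u_{n-1}.\tag{5}$$
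For any $p\in\mathbb E$ and $\varphi_n=\frac12\|x_n-p\|^2$, expanding the inner products gives
$$\beta_n\langle g_n,z_n-p\rangle=\vartheta_n(\varphi_n-\varphi_{n-1})-(\varphi_{n+1}-\varphi_n)-Q_n,\tag{6}$$
where
$$Q_n=\tfrac12\|\xi_n\|^2-\tfrac{\vartheta_n}2\|\xi_{n-1}\|^2-\vartheta_n\langle\xi_{n-1},\xi_n\rangle+\tfrac{b_n}{\beta_n}\|\xi_n-\vartheta_n\xi_{n-1}\|^2.$$
We also record the identity
$$(1-\vartheta)t_0=\tfrac12(1-3\vartheta)+\tfrac b\beta(1-\vartheta)^2.\tag{7}$$

**Lemma 3.1.** *Assume* (a1) *and* (a4), *let $p\in EP(f,\mathbb K)$, and perform Steps 1 and 2 with any positive step sizes. Then $s_n:=\langle g_n,u_n\rangle-\lambda_nf(y_n,z_n)$ is nonnegative, and*
$$\lambda_nf(y_n,y)\ge\langle g_n,y-y_n\rangle-s_n\quad(y\in\mathbb K),\tag{8}$$
$$\langle g_n,y_n-p\rangle+s_n\ge0,\qquad\langle\rho_nh_{n+1}-g_n,e_{n+1}\rangle+s_n\ge0,\tag{9}$$
$$s_n+\|u_n\|^2\le\lambda_nd_n.\tag{10}$$

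*Proof.* Since $\mathbb K\subset E_n$, Lemma 2.1 applied to $z_n$ gives (8). Taking $y=y_n$ gives $s_n\ge0$. Taking $y=p$ and using $f(y_n,p)\le0$ gives the first part of (9).

Lemma 2.1 applied to $y_{n+1}$ and tested at $y_n$ gives $\lambda_{n+1}f(y_n,y_{n+1})\le\langle h_{n+1},e_{n+1}\rangle$. Together with (8) at $y=y_{n+1}$, this is the second part of (9).

Finally, since $z_n\in E_n$,
$$\lambda_n[f(y_{n-1},z_n)-f(y_{n-1},y_n)]\ge\lambda_n\langle\upsilon_{n-1},u_n\rangle\ge\langle h_n,u_n\rangle.$$
Subtracting $\lambda_nf(y_n,z_n)=\langle g_n,u_n\rangle-s_n$ proves (10). ☐

Whenever $t_0>0$, we fix a maximizer $(\alpha,\gamma,T^2)$ of (3).

**Lemma 3.2.** *Let $t_0>0$.*

(i) *We have $\beta t_0\le T\le\min\{t_0,1\}$ and $\alpha>0$. Moreover, $T=t_0$ if and only if $t_0\le ak/(a^2+k^2)$, and this holds when $\beta=1$.*

(ii) *With $a_0=\alpha+\gamma(1+\beta+\beta\vartheta)$, we have $\gamma a_0+bT^2\ge\gamma(1+b)$.*

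*Proof.* The definitions give $t_0\le a-\frac12$, $a\le1/\beta$ and $1/k\le1+b<2$. Using (7), we also have
$$\frac{t_0}a=b+\frac{\beta(1-3\vartheta)}{2(1-\vartheta)^2}\le b+\frac\beta{2(1+\vartheta)}=\frac1{2k},\qquad a\Big(2-\frac1k\Big)=\frac{1+\vartheta-2\vartheta^2}{1+\vartheta}\le1.\tag{11}$$
Every point of the quadrant $\alpha,\gamma\ge0$ satisfies
$$\tau_1\ge\tau_2\ \Longrightarrow\ \gamma\le b\tau_2.\tag{12}$$
Indeed, $\alpha=(\tau_1-\gamma)/a\ge\beta(\tau_2-\gamma)$ and $\alpha+4\gamma=(\tau_2+\gamma)/k\le(1+b)(\tau_2+\gamma)$. Eliminating $\alpha$ gives (12).

(i) Let $0\le j<1$. On the ray $\gamma=j\tau_1$, the function $S_1$ has maximum $t_0^2(1-j)^2$, attained at the point $X_j$ where $\tau_1=t_0(1-j)$.

At $X_j$ we have $2(\alpha+\gamma)\le1+\tau_1^2=1+S_1$. If $a\ge1$, this follows from $\alpha+\gamma\le\tau_1$. If $a<1$, it follows from $\alpha+\gamma\le\tau_1/a\le t_0/a\le\frac12$. Hence $T\ge t_0(1-j)$ whenever $S_2\ge S_1$ at $X_j$.

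It follows that $T\le t_0$, with equality exactly when $S_2(X_0)\ge t_0^2$. This is the stated criterion. Also $S_2\le2\tau_2-\tau_2^2\le1$, because $\gamma\le\tau_2$.

Suppose $a\le k$, as is the case when $\beta=1$. At $X_0$ we have $\tau_2=kt_0/a\in[t_0,\frac12]$ by (11). So $S_2=\tau_2(1-\tau_2)\ge t_0^2$. Thus $T=t_0$, and $X_0$ is the only maximizer.

Suppose $a>k$. The points with $\tau_1=\tau_2$ are $(\alpha,\gamma)=c(4k-2,a-k)$, $c\ge0$. They form one of the above rays, say with $j=j_1$, and $j_1\le b$ by (12). On this ray, (11) gives
$$S_2-S_1=4kc\big[a-\tfrac12-t_0a(2-1/k)\big]\ge0.$$
Therefore $T\ge t_0(1-j_1)\ge\beta t_0$. A maximizer must then lie on a ray with $j\le j_1$, so it satisfies $\tau_1\ge\tau_2$.

In both cases $S_1\ge T^2>0$ forces $\alpha>0$.

(ii) We may assume $\gamma>0$. Then $a>k$, $\tau_1\ge\tau_2$ and $\gamma\le b\tau_2$.

Lowering $\gamma$ strictly increases $S_1$ and relaxes the lower constraint in (3). Optimality therefore requires $S_2=T^2$ and $\partial S_2/\partial\gamma\ge0$. The latter says that $\tau_2\le2k/(4k-1)<1$. Direct substitution gives
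$$a_0+\gamma\vartheta=\tfrac12\big[\beta\tau_1+(\beta+2b(1+\vartheta))\tau_2\big]\ge(1+b\vartheta)\tau_2,$$
so $a_0\ge\tau_2$. Consequently,
$$\gamma a_0+bT^2-\gamma(1+b)=\gamma(a_0-1)+b\tau_2(1-\tau_2)\ge(1-\tau_2)(b\tau_2-\gamma)\ge0.\qquad☐$$

Introduce the polynomials
$$\Delta=1-q,\qquad N=1-\vartheta q,\qquad P=\beta+b\Delta N=1-b(1+\vartheta)q+b\vartheta q^2.$$
Since $b\vartheta<1$ and $b(1+\vartheta)<1+b\vartheta$, the polynomial $P$ has no zero in the closed unit disc. For $|q|=1$ and $c=\operatorname{Re}q$, put
$$R=b|N|^2+\tfrac\beta2(1-\vartheta-2\vartheta c).$$
Then $|\Delta|^2=2(1-c)$ and $\operatorname{Re}(\Delta N\bar P)=|\Delta|^2R$.

**Lemma 3.3.** *Let $0\le t<T$ and $m=\alpha+\gamma|\Delta|^2$. The Hermitian form*
$$H_q(X,U)=2m\big(R|X|^2-\operatorname{Re}(NX\bar U)\big)-2\gamma\operatorname{Re}\big((PX-\Delta U)\bar U\big)-t^2|PX-\Delta U|^2+|U|^2$$
*is positive definite on $\mathbb C^2$, uniformly for $|q|=1$.*

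*Proof.* Put $C=2mR-t^2|P|^2$, $B=mN+\gamma\bar qP$ and $l=\gamma-t^2$. Then
$$H_q=C|X|^2-2\operatorname{Re}\big((B+l\bar\Delta P)X\bar U\big)+(1+l|\Delta|^2)|U|^2.$$
Since $2\operatorname{Re}(\bar B\bar\Delta P)=|\Delta|^2(2mR-\gamma|P|^2)$, we have $|B+l\bar\Delta P|^2=|B|^2+l|\Delta|^2C$. The determinant of $H_q$ is therefore
$$\Psi_t(c)=2mR-t^2|P|^2-|B|^2.$$

Expanding $B$ gives $B=a_0-(\alpha\vartheta+\gamma(1+2\vartheta-b\vartheta))q+\gamma\vartheta q^2$. Thus $\Psi_T$ is a polynomial in $c$ of degree at most two. Its coefficient of $c^2$ is
$$-4\vartheta\big[\gamma a_0+bT^2-\gamma(1+b)\big],$$
so $\Psi_T$ is concave by Lemma 3.2(ii).

At $q=1$ we have $R=\beta^2at_0$ and $B=\beta\tau_1$. At $q=-1$ we have $R=\frac k2P(-1)^2$ and $B=P(-1)\tau_2$. Hence
$$\Psi_T(1)=\beta^2(S_1-T^2)\ge0,\qquad\Psi_T(-1)=P(-1)^2(S_2-T^2)\ge0.$$
By concavity, $\Psi_T\ge0$ on $[-1,1]$. So $C\ge\Psi_t\ge(T^2-t^2)|P|^2>0$, and $H_q$ is positive definite. Uniformity follows by compactness. ☐

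**Lemma 3.4.** *Let $0\le t<T$, $p\in\mathbb E$, $0<\rho_n\to1$ and $s_n\ge0$. Suppose that sequences $x_n,y_n,z_n$ satisfy* (4), (9) *and, for all large $n$,*
$$2(\alpha+\gamma)s_n\le t^2\|e_n\|^2-\|u_n\|^2.\tag{13}$$
*Then $\sum(\|\xi_n\|^2+\|u_n\|^2+s_n)<\infty$, and $\lim\|x_n-p\|$ exists.*

*Proof.* Let $\pi_n=1+\sum_{j\ge1}\vartheta_{n+1}\cdots\vartheta_{n+j}$. Then $\pi_{n-1}=1+\vartheta_n\pi_n$ and $\pi_n\to1/(1-\vartheta)$. With $\Gamma_n=\varphi_n+\pi_n(\varphi_{n+1}-\varphi_n)$, identity (6) becomes
$$\pi_n\beta_n\langle g_n,z_n-p\rangle=\Gamma_{n-1}-\Gamma_n-\pi_nQ_n.\tag{14}$$
Note that $\varphi_{n+1}$ is a convex combination of $\varphi_n$ and $\Gamma_n$. So if $\{\Gamma_n\}$ is bounded above, then both $\{\varphi_n\}$ and $\{\Gamma_n\}$ are bounded. If also $\xi_n\to0$, then $\Gamma_n-\varphi_n\to0$.

*Step 1: a bound for square-summable sequences.* Put $\omega_n=a\pi_n\beta_n$, so that $\omega_n\to1$. Multiply the two inequalities in (9) by $\alpha\omega_n$ and $\gamma$, add them, and use (13) and (14). For large $n$ we obtain $a\alpha(\Gamma_n-\Gamma_{n-1})\le J_n$, where
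$$J_n=-a\alpha\pi_nQ_n-\alpha\omega_n\langle g_n,u_n\rangle+\gamma\langle\rho_nh_{n+1}-g_n,e_{n+1}\rangle+\frac{\alpha\omega_n+\gamma}{2(\alpha+\gamma)}\big(t^2\|e_n\|^2-\|u_n\|^2\big).$$
By (5), $J_n$ is a quadratic form in $\xi_j,u_j$, $n-2\le j\le n+1$, with convergent scalar coefficients. Let $J_n^\infty$ be the form with the limiting coefficients. We define it for all $n\in\mathbb Z$ by replacing $\xi_j,u_j$ with zero for $j\le0$.

Assume for now that $\Sigma=\sum_{j\ge1}(\|\xi_j\|^2+\|u_j\|^2)$ is finite. Take Fourier series in each coordinate of an orthonormal basis, so that a unit delay becomes multiplication by $q$. If $\xi$ and $u$ have transforms $\beta X$ and $U$, then the limiting forms of $g$ and $e$ have transforms $-NX$ and $PX-\Delta U$.

Under Parseval's identity, the limiting forms of $Q_n/\beta+\langle g_n,u_n\rangle$ and $\langle h_{n+1}-g_n,e_{n+1}\rangle$ contribute, respectively,
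$$R|X|^2-\operatorname{Re}(NX\bar U)\quad\text{and}\quad\operatorname{Re}\big((PX-\Delta U)\bar U\big)-|\Delta|^2\big(R|X|^2-\operatorname{Re}(NX\bar U)\big).$$
Thus $J^\infty_n$ contributes $-\frac12H_q(X,U)$. Lemma 3.3 gives $\sum_{n\in\mathbb Z}J_n^\infty\le-c_0\Sigma$, where $c_0>0$ depends only on the parameters.

Choose $n_0\ge3$ so that, for $n\ge n_0$, inequality (13) holds and
$$|J_n-J_n^\infty|\le\frac{c_0}8\sum_{j=n-2}^{n+1}(\|\xi_j\|^2+\|u_j\|^2)$$
for all values of the variables. Since $\sum|J_n|<\infty$, the sequence $\{\Gamma_n\}$ is bounded above, and hence $\liminf\Gamma_n\ge0$. Summing over $n\ge n_0$ yields
$$\frac{c_0}2\Sigma\le a\alpha\Gamma_{n_0-1}-\sum_{n<n_0}J_n^\infty.\tag{15}$$
The right side involves only the first $n_0$ iterations.

*Step 2: removal of the assumption $\Sigma<\infty$.* Fix $M\ge n_0$. The closed convex set
$$D=\{x:\langle g_M,x-y_M\rangle\le s_M\}$$
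contains $p$ and $y_M$. Keep the first $M$ iterations. For $n>M$, continue (4) with $y_n=z_n=P_Dw_n$ and $s_n=0$.

For $n>M$ we have $u_n=0$ and $g_n=h_n\in N_D(y_n)$, so (9) and (13) hold. The second part of (9) also holds at $n=M$, because $y_M,y_{M+1}\in D$.

For the modified sequences, (14) gives $\Gamma_n+\pi_nQ_n\le\Gamma_{n-1}$ when $n>M$. By the Cauchy inequality,
$$Q_n\ge(1-\vartheta_n)\Big(\frac12+\frac{b_n}{\beta_n}\Big)\|\xi_n\|^2-\vartheta_n\Big(1+\frac{b_n}{\beta_n}(1-\vartheta_n)\Big)\|\xi_{n-1}\|^2.$$
By (7), the difference of these two coefficients tends to $(1-\vartheta)t_0>0$. So there are $C'>C''\ge0$ such that $\Gamma_n+C''\|\xi_n\|^2$ eventually decreases by at least $(C'-C'')\|\xi_n\|^2$ at step $n$. Hence $\{\Gamma_n\}$ is bounded, and the modified $\Sigma$ is finite.

Now (15) applies to the modified sequences, with a right side independent of $M$. Letting $M\to\infty$ shows that $\Sigma<\infty$ for the original sequences.

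*Step 3: the limit.* By (5) and (13), $\sum s_n<\infty$. By Step 1, the increments of $\{\Gamma_n\}$ are bounded above by an absolutely summable sequence, and $\{\Gamma_n\}$ is bounded. So $\Gamma_n$ converges, and then so does $\varphi_n$. ☐

**Theorem 3.1.** *Let Assumption 2.1 hold, let $\vartheta_n\to\vartheta\in[0,1)$ and $\beta_n\to\beta\in(0,1]$, and let*
$$0<\mu<\mu^*(\vartheta,\beta).$$
*Then the sequences $\{x_n\}$, $\{w_n\}$, $\{y_n\}$ and $\{z_n\}$ of Algorithm 1 converge weakly to the same point of $EP(f,\mathbb K)$.*

*Proof.* The step sizes are nonincreasing, and (a2) gives $\lambda_n\ge\min\{\lambda_1,\mu/(2\max(c_1,c_2))\}$. Hence $\lambda_n\to\lambda>0$ and $\rho_n\to1$.

Fix $\mu'\in(\mu,\mu^*)$. By (10) and the step size rule, for large $n$,
$$0\le s_n\le\tfrac{\mu'}2\|e_n\|^2-\big(1-\tfrac{\mu'}2\big)\|u_n\|^2.$$
Multiply by $1+T^2\ge2(\alpha+\gamma)$. With $t^2=(1+T^2)\mu'/2<T^2$, we have $(1+T^2)(1-\mu'/2)\ge1$, and (13) follows.

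Lemma 3.4 now applies to each $p\in EP(f,\mathbb K)$. In particular, the four sequences are bounded, their mutual differences tend to zero, and $s_n\to0$.

By (8), $\liminf f(y_n,y)\ge0$ for each $y\in\mathbb K$. By (a3), every weak cluster point of $\{y_n\}$ solves (EP). Lemma 2.2 completes the proof. ☐

**Remark 3.1.** Lemma 3.2(i) shows that $\mu^*>0$ exactly when $t_0>0$, which is the condition in the introduction. It also gives the first formula in (2).

For $\vartheta=0$ we have $R=1-\beta/2=\beta t_0\le T$. Conversely, $\Psi_T(0)\ge0$ gives
$$T^2(1+b^2)\le2R(a_0+b\gamma)-a_0^2-\gamma^2\le R^2(1+b^2).$$
So $T=1-\beta/2$, which is the second formula in (2).

Theorem 3.1 strictly extends the range (1) for every $\beta$. Indeed, $\beta t_0$ decreases in both $\beta$ and $\vartheta$, so it suffices to compare (1) with $\mu^*(\vartheta,1)$. The bound in (1) is at most $(1-4\vartheta-\vartheta^2)/(4-2\vartheta)$. After clearing denominators, the comparison becomes $3-18\vartheta+32\vartheta^2+2\vartheta^3+13\vartheta^4>0$, which holds for all $\vartheta\ge0$.

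We turn to sharpness. We first construct an orbit, and then a problem that generates it.

**Lemma 3.5.** *Let $\mu>\mu^*(\vartheta,\beta)$. There are a separable Hilbert space $V$, numbers $s,\sigma>0$, and bounded sequences $x_n,y_n,z_n\in V$, $n\in\mathbb Z$, with the following properties. They satisfy* (4) *with constant factors $\vartheta,\beta$, they tend weakly to zero as $n\to\infty$, and*
$$s+\|u_n\|^2+\sigma\le\tfrac\mu2(\|e_n\|^2+\|u_n\|^2).\tag{16}$$
*Moreover, the affine functions*
$$\ell_n(x)=\langle g_n,x-y_n\rangle-s,\qquad\ell_n'(x)=\ell_n(y_{n+1})+\langle h_{n+1},x-y_{n+1}\rangle$$
*satisfy*
$$\max\{\ell_n(x),\ell_n'(x)\}\le-4\sigma\quad\text{for }x\in\{0,y_n,y_{n+1},\dots\}.\tag{17}$$

*Proof. Step 1: multipliers.* Given numbers $\tau_1,\tau_2,\nu_1,\nu_2,s\ge0$, write
$$\eta=k(\tau_2-\tfrac12)\nu_2,\qquad W=\tau_1^2\nu_1+\tau_2^2\nu_2,$$
$$\mathcal A=a(\tau_1-t_0)\nu_1+\eta+s,\qquad\mathcal B=\tau_1\nu_1-\tau_2\nu_2+4\eta+s.$$
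We claim that they can be chosen so that
$$\nu_1,s,\mathcal A,\mathcal B>0,\qquad\tau_1<a,\qquad s+W<\tfrac\mu2(\nu_1+\nu_2+W).\tag{18}$$
If $t_0\le0$, take $\nu_1=1$, $\nu_2=\tau_1=\tau_2=0$ and $s=\mu/4$.

If $t_0>0$, take $\tau_1,\tau_2$ at the maximizer of (3). Slater's condition holds, with $\zeta=-\frac12$ and small $\alpha,\gamma$. So there are multipliers $\nu_1,\nu_2,s\ge0$ for the Lagrangian
$$\zeta+\nu_1(S_1-\zeta)+\nu_2(S_2-\zeta)+s(\zeta+1-2\alpha-2\gamma).$$
Since $\alpha>0$, stationarity gives
$$\nu_1+\nu_2=1+s,\qquad\mathcal A=0,\qquad\mathcal B\ge0,\qquad\gamma\mathcal B=0.$$
We have $\alpha\,\partial_\alpha S_i+\gamma\,\partial_\gamma S_i=S_i-\tau_i^2$. Combining this with stationarity and complementary slackness gives $T^2(\nu_1+\nu_2)=W+(1+T^2)s$, that is,
$$s+W=\tfrac{\mu^*}2(\nu_1+\nu_2+W).$$
Furthermore,
$$0\le\mathcal B-4\mathcal A=\big(4at_0-(4a-1)\tau_1\big)\nu_1-\tau_2\nu_2-3s.$$
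As $\tau_2>0$, this forces $\nu_1>0$ and $(4a-1)\tau_1\le4at_0\le a(4a-2)$. Since $a>\frac12$, we get $\tau_1<a$. Increasing $s$ slightly now gives (18).

In both cases $\mathcal C:=s+a\nu_1+2\eta$ is positive, because $2\mathcal C-\mathcal B=s+(2a-\tau_1)\nu_1+\tau_2\nu_2$.

*Step 2: the orbit.* Translates of a Gaussian give unit vectors $\psi(v)\in L^2(\mathbb R)$, $v\in\mathbb R$, with
$$\langle\psi(v),\psi(v')\rangle=r(v-v'),\qquad r(v)=e^{-v^2/2}.$$
They tend weakly to zero as $v\to\infty$. Let $V=L^2(\mathbb R)\oplus L^2(\mathbb R)$, and let $q$ now denote the unit delay on sequences. For a constant $\kappa$ chosen below and small $\epsilon>0$, put
$$\Xi_n^1=\frac{\sqrt{\nu_1}}{\beta\epsilon}\psi(n\epsilon),\qquad\Xi_n^2=\frac{\sqrt{\nu_2}}{2P(-1)}(-1)^n\psi(n\epsilon),$$
$$Z_1=1+\tau_1\Delta-\kappa\Delta^2,\qquad Z_2=1-\tau_2\Delta.$$
Define the two components $j=1,2$ of the sequences by
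$$y^j=P\Xi^j,\qquad z^j=Z_jP\Xi^j,\qquad x^j_{n+1}=\beta(Z_j\Xi^j)_n.$$
Then $(Px)_{n+1}=\beta z_n$, which is (4), and $g^j=-N\Delta Z_j\Xi^j$. The sequences are bounded and weakly null. All their inner products are invariant under a common shift of the indices.

Let $\epsilon\to0$. In the first component $\Delta^2\Xi^1=O(\epsilon)$. So $\|e_n^1\|^2\to\nu_1$ and, up to $O(\epsilon)$,
$$\xi^1_n=\xi^1_{n-1}=e^1_{n-1}=e_n^1,\qquad g_n^1=-ae_n^1,\qquad u_n^1=\tau_1e_n^1.$$
Since $\|x_n^1\|$ is constant, (6) and (7) give $\langle g_n^1,z_n^1\rangle\to-at_0\nu_1$. Since $\|y_n^1\|$ is constant, $\langle e_n^1,y_n^1\rangle=\frac12\|e_n^1\|^2$. By shift invariance, $\langle e_n^1-e_{n-1}^1,y_n^1\rangle=-\langle e_{n-1}^1,e_n^1\rangle$. Hence
$$\langle g_n^1,y_n^1\rangle\to a(\tau_1-t_0)\nu_1,\qquad\langle u_n^1,y_n^1\rangle\to(\tfrac12\tau_1+\kappa)\nu_1.$$

On the second component, $q$ acts as $-1$ up to $O(\epsilon)$. Hence
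$$\|e_n^2\|^2\to\nu_2,\quad\|u_n^2\|^2\to\tau_2^2\nu_2,\quad\langle g_n^2,y_n^2\rangle\to\eta,\quad\langle u_n^2,y_n^2\rangle\to-\tfrac12\tau_2\nu_2.$$

Thus (18) gives (16) for small $\epsilon$ and $\sigma$. Also $\ell_n(0)\to-\mathcal A<0$.

*Step 3: proof of* (17). For $v=g$ or $v=h$, we have $v^1=A(q)\Xi^1$ for a polynomial $A$ with $A(1)=0$. Writing $A_j,P_l$ for the coefficients,
$$\langle v_n^1,y^1_{n+i}\rangle=\frac{\nu_1}{\beta^2\epsilon^2}\sum_{j,l}A_jP_l\,r(\epsilon(i+j-l)).$$
Expand at $\epsilon i$, using $r'(x)=-xr(x)$ and the boundedness of the derivatives of $r$, and add the second component. Uniformly in $i\in\mathbb Z$,
$$\langle v_n,y_{n+i}\rangle=-\Lambda_v\,i\,r(\epsilon i)-K_v^1r''(\epsilon i)+K_v^2(-1)^ir(\epsilon i)+O(\epsilon).\tag{19}$$
Here $K_v^j=\lim_{\epsilon\to0}\langle v_n^j,y_n^j\rangle$ and $\Lambda_v=\nu_1A'(1)/\beta$. Thus $\Lambda_g=a\nu_1>0$ and $\Lambda_h=(a-\tau_1)\nu_1>0$.

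For fixed $i\ge0$, formula (19) gives the following limits, all negative.

| | $i$ even | $i$ odd |
|---|---|---|
| $\ell_n(y_{n+i})$ | $-s-i\Lambda_g$ | $-\mathcal C-(i-1)\Lambda_g$ |
| $\ell'_n(y_{n+i})$ | $-\mathcal B-i\Lambda_h$ | $-\mathcal C-(i-1)\Lambda_h$ |

Moreover,
$$\ell_n'(0)\to-\mathcal C-\mathcal A+s-(\tfrac12\tau_1+\kappa)\nu_1+\tfrac12\tau_2\nu_2.$$
Fix $\kappa$ so that this limit is negative too.

Now let $\epsilon\to0$ and $i\to\infty$ together. If $\epsilon i$ stays bounded, (19) shows that $\ell_n(y_{n+i})$ and $\ell_n'(y_{n+i})$ tend to $-\infty$. If $\epsilon i\to\infty$, their upper limits are at most the negative limits of $\ell_n(0)$ and $\ell'_n(0)$.

Every sequence of pairs $(\epsilon,i)$ with $\epsilon\to0$ has a subsequence of one of these two kinds, or one with $i$ constant. So (17) holds for small $\epsilon$ and $\sigma$. ☐

**Theorem 3.2.** *Let $\vartheta\in[0,1)$, $\beta\in(0,1]$ and $\mu>\mu^*(\vartheta,\beta)$. There are a problem satisfying Assumption 2.1 in a separable Hilbert space, and initial data, such that Algorithm 1 with $\vartheta_n\equiv\vartheta$ and $\beta_n\equiv\beta$ has $\lambda_n\equiv1$ and none of $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ converges weakly.*

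*Proof. Step 1: a perturbation.* Take the orbit of Lemma 3.5. Let $\mathbb E=V\oplus\ell^2\oplus\mathbb R\oplus\mathbb R^2$. Denote the standard basis vectors of the last three summands by $\mathbf j_n$ $(n\ge0)$, $\mathbf j_*$ and $\mathbf m_0,\mathbf m_1$, and set $\mathbf m_{n+2}=\mathbf m_n$. For small $\delta>0$ put
$$\mathbb K=V\oplus\ell^2\oplus[-\delta,\delta]\oplus\{0\}.$$

Add $\delta(\mathbf j_n+(-1)^n\mathbf j_*)$ to $y_n$ for $n\ge0$, and add $\delta\mathbf m_n$ to $z_n$ for $n\ge1$. Keep $x_n$ for $n\le1$ and recompute the later $x_n$ from (4). Redefine $w_n,g_n,h_n,u_n,e_n,\ell_n,\ell_n'$ accordingly.

All changes are orthogonal to $V$. They are uniformly $O(\delta)$, because $P$ has no zero in the closed unit disc. Fix $\delta$ with $\delta^2\le\sigma$ so small that (16) holds without the term $\sigma$, and (17) holds with $-3\sigma$, for $n\ge0$.

Now $\{y_n\}$ and $\{z_n\}$ do not converge weakly. Neither does $\{x_n\}$, since $\beta z_n=(Px)_{n+1}$.

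*Step 2: the functions $f(y_n,\cdot)$.* For a large constant $M$ and $n\ge0$, define
$$\phi_n(x)=\max\big\{\ell_n(x)-M\langle\mathbf m_{n-1},x\rangle,\ \ \ell_n'(x)+\sigma-M\langle\mathbf m_n,x\rangle,\ \ M(\langle\mathbf j_n,x\rangle-\delta)\big\}.$$
These functions are convex and weakly continuous, with a common Lipschitz constant $L$. Since the orbit is bounded, one choice of $M$ gives the following for all $n$:

* $\phi_n(y_n)=0$, $\phi_n(0)\le-2\sigma$, and $\phi_n(y_m)\le-2\sigma$ for $m>n$;
* only the first affine piece is active at $z_n$, for $n\ge1$;
* only the second affine piece is active at $y_{n+1}$ and at $z_{n+1}$.

The gradients of the pieces have weakly null components in $V\oplus\ell^2$. Their $\mathbf j_*$-coordinates have size at most $\delta$. Therefore
$$\limsup_{n\to\infty}\phi_n(y)\le-2\sigma+\delta^2\le-\sigma\qquad(y\in\mathbb K).\tag{20}$$

Suppose that $f(y_n,\cdot)=\phi_n$ for all $n$. We check by induction that Algorithm 1 with $\lambda_1=1$ generates our orbit.

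The only subgradient of $\phi_{n-1}$ at $y_n$ is $h_n-M\mathbf m_{n-1}$, and $M\mathbf m_{n-1}\in N_{\mathbb K}(y_n)$. By Lemma 2.1, Step 1 returns $y_n$, and $E_n=\{z:\langle\mathbf m_{n-1},z\rangle\le0\}$. The point $z_n$ lies on the boundary of $E_n$, and $\nabla\phi_n(z_n)=g_n-M\mathbf m_{n-1}$. So Step 2 returns $z_n$. Finally,
$$d_n=\langle h_n,u_n\rangle-\langle g_n,u_n\rangle+s=\|u_n\|^2+s,$$
and (16) gives $\lambda_{n+1}=1$.

*Step 3: extension to a bifunction.* Choose $\Theta\ge2$ with $\sigma+\phi_m(y_n)\le\Theta\sigma/2$ for all $m,n$. Put
$$\Phi_n=\Theta^{-n}(\sigma+\phi_n),\qquad\Phi=\sup_n\Phi_n,$$
$$\chi_n=\min\Big\{1,\ \max\Big\{0,\ \frac2\sigma\inf_{m\ne n}\Theta^{\min(m,n)}(\Phi_n-\Phi_m)\Big\}\Big\}.$$
We have $\Phi_n\to0$ uniformly on bounded sets. Hence $\Phi\ge0$, and $\Phi$ and each $\chi_n$ are weakly sequentially continuous. The function $\Phi$ is convex and $L$-Lipschitz, and each $\chi_n$ is $(4L/\sigma)$-Lipschitz.

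If $\chi_n(x)>0$, then $\Phi(x)=\Phi_n(x)>\Phi_m(x)$ for all $m\ne n$. So at most one $\chi_n(x)$ is nonzero.

At $y_n$ we have $\Phi_n=\sigma\Theta^{-n}$. Also $\Phi_m\le-\sigma\Theta^{-m}$ there for $m<n$, and $\Phi_m\le\frac\sigma2\Theta^{-n}$ for $m>n$. Thus $\chi_n(y_n)=1$.

Define
$$f(x,y)=G_x(y)-G_x(x),\qquad G_x=\Phi+\sum_n\chi_n(x)(\phi_n-\Phi).$$
Then $f(x,x)=0$ and $f(y_n,\cdot)=\phi_n$. Each $G_x$ is a convex combination of Lipschitz convex functions, so (a4) holds.

*Solvability.* All $\Phi_n(0)$ are negative. So $\Phi(0)=0$ and all $\chi_n(0)$ vanish. Hence $f(0,\cdot)=\Phi\ge0$, and $0\in EP(f,\mathbb K)$.

*Condition* (a1). If $\chi_n(x)>0$, then $\phi_n(y)-\phi_n(x)\le\Theta^n(\Phi(y)-\Phi(x))$. Thus for each $x$ there is $C_x\ge1$ with $f(x,y)\le C_x(\Phi(y)-\Phi(x))$ for all $y$. So $f(x,y)\ge0$ implies $\Phi(y)\ge\Phi(x)$, which implies $f(y,x)\le0$.

*Condition* (a2). We have
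$$\begin{aligned}f(x,z)-f(x,y)-f(y,z)&=(G_x-G_y)(z)-(G_x-G_y)(y)\\&\le2L\|z-y\|\sum_n|\chi_n(x)-\chi_n(y)|\le\frac{16L^2}\sigma\|x-y\|\,\|y-z\|.\end{aligned}$$

*Condition* (a3). Let $v_j\rightharpoonup v$ and $y\in\mathbb K$. After passing to a subsequence, there are two cases.

In the first case, $\chi_n(v_j)=0$ for all $j$ and all $n$ except one fixed index. Then $f(v_j,y)\to f(v,y)$ by weak continuity.

In the second case, $\chi_{n_j}(v_j)>0$ with $n_j\to\infty$. Then all $\chi_n(v)$ vanish and $\Phi(v)=\lim\Phi_{n_j}(v_j)=0$. So $f(v,y)=\Phi(y)\ge0$. Since $\Phi_{n_j}(v_j)\ge0$, we have $\phi_{n_j}(v_j)\ge-\sigma$. By (20),
$$\limsup_j\,[\phi_{n_j}(y)-\phi_{n_j}(v_j)]\le0.$$
The number $f(v_j,y)$ is a convex combination of this difference and $\Phi(y)-\Phi(v_j)$. Hence $\limsup f(v_j,y)\le\Phi(y)=f(v,y)$. ☐

**Remark 3.2.** In [7], $x_1$ is obtained by a proximal step on $\mathbb K$ from $w_0=x_0+\vartheta_0(x_0-x_{-1})$. Theorem 3.1 allows any $x_1$. In Theorem 3.2 we have $x_1\in\mathbb K$, so that step with $\lambda_0=1$ returns $x_1$ if $w_0\in x_1+\partial\phi_0(x_1)$. This can be arranged through $x_{-1}$ if $\vartheta>0$. If $\vartheta=0$, it can be arranged through $x_0$, which then has no other role. The stopping test $z_n=w_n=y_n$ of [7] is never met, since $u_n\ne0$.

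## 4. Application to variational inequality problem

Let $F:\mathbb K\to\mathbb E$ and $f(x,y)=\langle Fx,y-x\rangle$. Then (EP) becomes
$$\text{find }p\in\mathbb K\text{ such that }\langle Fp,y-p\rangle\ge0\text{ for all }y\in\mathbb K.\tag{VIP}$$
Steps 1 and 2 reduce to (4) together with
$$y_n=P_{\mathbb K}(w_n-\lambda_nFy_{n-1}),\qquad z_n=P_{E_n}(w_n-\lambda_nFy_n),$$
where $\upsilon_{n-1}=Fy_{n-1}$. Lemma 3.4 also covers constant step sizes for this problem.

**Corollary 4.1.** *Let* (VIP) *be solvable and let $F$ be $L$-Lipschitz. Assume that $F$ is monotone, or that $f$ satisfies* (a1) *and* (a3). *If $\vartheta_n\to\vartheta\in[0,1)$, $\beta_n\to\beta\in(0,1]$ and $\lambda_n\equiv\lambda\in(0,T/L)$, then $\{x_n\}$ converges weakly to a solution. In particular, it suffices that*
$$0<\lambda L<1-\vartheta-\frac\beta2-\frac{\beta\vartheta^2}{1-\vartheta}.$$

*Proof.* Put $t=\lambda L$. Since $d_n=\langle Fy_{n-1}-Fy_n,u_n\rangle$, inequality (10) gives
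$$s_n\le t\|e_n\|\|u_n\|-\|u_n\|^2\le\tfrac12(t^2\|e_n\|^2-\|u_n\|^2).$$
As $\alpha+\gamma\le(1+T^2)/2\le1$, condition (13) holds. Under (a3), we conclude as in Theorem 3.1.

If $F$ is monotone, (8) gives $\langle Fy,y-v\rangle\ge0$ for every weak cluster point $v$ and every $y\in\mathbb K$. Letting $y$ tend to $v$ along segments shows that $v$ solves (VIP), and Lemma 2.2 applies.

The last assertion follows from $T\ge\beta t_0$. ☐

We do not claim that this bound is sharp for variational inequalities.

## 5. Numerical illustration

The numbers in this section are evaluations of the formulas above, not results of simulations.

**Example 5.1.** Table 1 compares the bounds, truncated to three decimals. Its last column uses $T\ge\beta t_0$.

Table 1: Upper bounds for $\mu$.

| $\vartheta$ | bound (1) | $\mu^*(\vartheta,1)$ | lower bound for $\mu^*(\vartheta,\frac12)$ |
|---|---|---|---|
| 0 | 0.250 | 0.400 | 0.720 |
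| 0.12 | 0.132 | 0.233 | 0.557 |
| 0.20 | 0.042 | 0.117 | 0.432 |
| 0.30 | none | 0.010 | 0.259 |
| 0.40 | none | 0 | 0.089 |

The Nash–Cournot experiment in [7] uses $\vartheta=0.12$ and $\beta=0.8$. For these values, $(\alpha,\gamma,\zeta)=(0.475,0.042,0.2905)$ is feasible in (3). So $\mu^*>0.45$, which is more than three times the bound (1).

**Example 5.2.** Suppose that $T=t_0>0$, as happens for $\beta=1$ and $\vartheta<\frac13$. We show that failure above $\mu^*$ then occurs already in the plane. Note that $t_0\le\frac12$ by Lemma 3.2(i).

Let $\mathbb K=\mathbb E=\mathbb C$, $q=e^{-i\epsilon}$ and $G=P/(\Delta N)$. As $\epsilon\downarrow0$, we have $\operatorname{Re}G=R/|N|^2\to t_0/a$ and $\epsilon G\to-i/a$. Define real numbers $c$ and $\Omega$ by
$$c=\frac{1-\operatorname{Re}G}{\cos\epsilon},\qquad1-cq-G=\frac i\Omega.$$
Then $c\to1-t_0/a\in(0,1)$ and $\Omega/\epsilon\to a$. With $[x,y]=\operatorname{Im}(x\bar y)$, put
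$$f(x,y)=\Omega\max\big\{[x,y],\ c[x,y]-\tfrac34(1-c)\epsilon|x|^2\big\}.$$

For small $\epsilon$, this function is continuous, convex in $y$, and has the sign of $[x,y]$. So (a1), (a3) and (a4) hold, and $0$ is a solution. Near each point $(x,x,x)$ with $x\ne0$, the left side of (a2) equals $\Omega[x-y,z-y]$. Homogeneity of degree two and compactness of the unit sphere then give (a2).

Put
$$y_n=q^{-n},\qquad g_n=-i\Omega y_n,\qquad z_n=-Gg_n,\qquad x_{n+1}=z_n+bg_n.$$
These satisfy (4), with $w_n-z_n=g_n$, $h_n=cg_{n-1}$ and $u_n=(it_0\epsilon+o(\epsilon))y_n$.

The numbers $[y_n,z_n]$, $[y_n,y_{n+1}]$ and $[y_n,z_{n+1}]$ are asymptotic to $-t_0\epsilon$, $-\epsilon$ and $-(1+t_0)\epsilon$. So the first piece of $f(y_n,\cdot)$, with gradient $g_n$, is active at $z_n$. The second piece, with gradient $cg_n=h_{n+1}$, is active at $y_{n+1}$ and $z_{n+1}$.

Hence Steps 1 and 2 with $\lambda_n=1$ generate this rotating orbit, and $d_n=|u_n|^2$. Since $|u_n|/|e_n|\to t_0=T$, Step 3 never reduces the step size if $\mu>\mu^*$ and $\epsilon$ is small. The orbit does not converge.

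## 6. Conclusion

Under Assumption 2.1, the number $\mu^*(\vartheta,\beta)$ in (3) separates guaranteed weak convergence of Algorithm 1 from possible failure, for all $\vartheta\in[0,1)$ and $\beta\in(0,1]$. We have not settled the boundary case $\mu=\mu^*$. We have also not determined the threshold for monotone bifunctions, or for finite-dimensional problems outside the range of Example 5.2.
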